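# A SHORT PROOF OF MEAN-SQUARE CONVERGENCE FOR STOCHASTIC APPROXIMATION IN MULTIVALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Khan, Tammer, and Zălinescu proved that projected stochastic approximation over nested closed convex subsets of a separable Hilbert space converges in mean square to the limit of the solutions of the discretized variational inequalities. Their operators have uniform linear growth and are strongly monotone with bounded, possibly vanishing, moduli, and their noise is a martingale difference of bounded conditional variance. The step sizes and discretization errors are negligible relative to the moduli, and the products of step size and modulus have a divergent sum. We prove this theorem, under the same hypotheses, in two short steps. The proof needs neither a preliminary uniform moment bound nor any quoted lemma on recursive inequalities. The same estimate recovers their almost sure convergence theorem under its summability hypotheses, and shows that those hypotheses also imply mean-square convergence.

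**Keywords.** Almost sure convergence; Mean-square convergence; Multivalued variational inequalities; Nested constraint sets; Stochastic approximation.

## 1. INTRODUCTION

Throughout, $H$ is a real separable Hilbert space, and $L^2_H$ is the space of square-integrable $H$-valued random variables on a probability space $(\Omega,\mathscr A,\mathbb P)$. We work in the setting of Bai, Khan, Tammer, and Zălinescu [1]. The data are increasing closed subspaces $H_n\subset H$, non-empty closed convex sets $C_n\subset H_n$, and multivalued operators $F_n:H_n\rightrightarrows H$. The $n$th discretized variational inequality asks for $w_n\in C_n$ and $w_n^*\in F_n(w_n)$ with

$$\langle w_n^*,v-w_n\rangle\ge 0\quad\text{for all } v\in C_n. \tag{1.1}$$

Given step sizes $t_n>0$, noise variables $\xi_n$, and a starting point $u_1\in L^2_H$ with $u_1\in C_1$ a.s., the method makes one projected step for each of these problems:

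$$u_{n+1}=P_{C_n}(u_n-t_n\eta_n),\qquad \eta_n=u_n^*+\xi_n,\qquad u_n^*\in F_n(u_n)\ \text{ a.s.} \tag{1.2}$$

Here $P_{C_n}$ is the metric projection, and $u_n^*$ is any selection measurable with respect to $\mathscr F_n:=\sigma(u_1,\xi_1,\dots,\xi_{n-1})$. In [1] the projection is written as $P_{C_n}P_{H_n}$. As noted there, this equals $P_{C_n}$ by the Pythagorean theorem, so the subspaces play no further role.

The main theorem of [1] gives conditions under which $u_n$ converges in mean square to $\bar u=\lim w_n$. For a fixed constraint set, the classical argument applies the non-expansivity of the projection at the solution; see, e.g., Nemirovski, Juditsky, Lan, and Shapiro [2]. It does not apply directly here, because $\bar u$ may lie outside every $C_n$. The argument of iterative regularization, as in Bakushinskii [3] and Koshal, Nedić, and Shanbhag [4], follows the moving point $w_n$ instead. It requires a condition on the increments $w_{n+1}-w_n$, which the theorem does not assume.

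The only earlier proof we know is the one in [1]. That paper extends work of Kluge and Telschow [5], which we cite as it is reported there. The proof has four steps. The first two use the variational characterization of the projection to reach an estimate involving both the squared error and its square root. The third bounds the mean squared error uniformly, by a nonlinear recursion lemma from [5]. The fourth inserts this bound into the estimate and applies a second lemma from [5].

**Main Contributions.** The theorem is due to [1]. Our contribution is a simpler route to it.

- **Mean-Square Convergence.** The increment $\|u_{n+1}-z\|^2-\|u_n-z\|^2$ is an affine function of $z$, with gradient of norm at most $2t_n\|\eta_n\|$. We estimate it at $z=w_n$, where the classical argument works, and then move $z$ to $\bar u$. In expectation, every error term is a small multiple of $1+\mathbb E\|u_n-\bar u\|^2$. The resulting recursion is linear and can be iterated at once. This proves [1, Theorem 2.1] in full, without the boundedness step, the two recursion lemmas, or the variational characterization (Theorem 2.1).
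- **Almost Sure Convergence.** Under the summability hypotheses of [1, Theorem 3.1], the same estimate gives almost sure and mean-square convergence together (Theorem 3.1).

The individual devices are known. The cross term produced by moving $z$, and its bound, occur in the proof in [1]. The classical estimate at $w_n$ is [1, Lemma 2.1], where it serves only results with hypotheses on $w_{n+1}-w_n$. Bounding a norm by one plus its square is how Geiersbach and Pflug [6] and Geiersbach and Wollner [7] treat biased gradients on a fixed set. That device also appears in the proof of [1, Theorem 3.1], where an inequality of the same form as our (2.1) is derived from the longer computation and used for almost sure convergence. Subtracting $\varepsilon$ from a recursion before iterating it is a standard way to prove lemmas such as [8, Lemma 2.5].

Section 2 contains the proof of the main theorem, Section 3 treats almost sure convergence, and Section 4 comments on scope. Appendix A states the three textbook facts that we quote.

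## 2. DIRECT ANALYSIS OF MEAN-SQUARE CONVERGENCE

The following statement is [1, Theorem 2.1], with the same labels for the hypotheses.

**Theorem 2.1** (Mean-Square Convergence). *Suppose that:*

$(T_1)$ *Each $F_n$ is measurable and takes non-empty closed convex values on $C_n$, and there are $c_n>0$ with*
$$\langle u^*-v^*,u-v\rangle\ge c_n\|u-v\|^2\qquad(u,v\in C_n,\ u^*\in F_n(u),\ v^*\in F_n(v)).$$

$(T_2)$ *For some $\kappa,\ell\ge0$, we have $\|v^*\|\le\kappa\|v\|+\ell$ whenever $n\ge1$, $v\in C_n$, and $v^*\in F_n(v)$.*

$(T_3)$ *$C_n\subset C_{n+1}$ for all $n$.*

$(T_4)$ *Each problem (1.1) has a solution $w_n$, and $d_n:=\|w_n-\bar u\|\to0$ for some $\bar u\in H$.*

$(T_5)$ *$\bar c:=\sup_n c_n<\infty$, $\ \sum_n t_nc_n=\infty$, $\ t_n/c_n\to0$, and $d_n/c_n\to0$.*

$(T_6)$ *$\xi_n\in L^2_H$, $\ \mathbb E[\xi_n\mid\mathscr F_n]=0$, and $\mathbb E[\|\xi_n\|^2\mid\mathscr F_n]\le\sigma^2$ a.s., with a constant $\sigma$ independent of $n$.*

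*Then the iteration (1.2) is well defined in $L^2_H$, and $\mathbb E\|u_n-\bar u\|^2\to0$.*

*Proof.* Well-definedness follows by induction, as in [1]. Suppose that $u_n\in L^2_H$ is $\mathscr F_n$-measurable and lies in $C_n$ a.s. By Fact A.2, $F_n$ has a Borel selection $f_n$ on $C_n$, so an admissible $u_n^*$ exists, for instance $f_n(P_{C_n}u_n)$. Every admissible $u_n^*$ belongs to $L^2_H$ by $(T_2)$. Since $P_{C_n}$ is Lipschitz, $u_{n+1}$ belongs to $L^2_H$ and is $\mathscr F_{n+1}$-measurable. It lies in $C_n\subset C_{n+1}$.

**Step 1.** Put $V_n:=\|u_n-\bar u\|^2$. We show that, for a constant $L$ and all $n$,

$$\mathbb E[V_{n+1}\mid\mathscr F_n]\le(1-2t_nc_n)V_n+L\,t_n(t_n+d_n)(1+V_n). \tag{2.1}$$

The map $P_{C_n}$ is non-expansive (Fact A.1) and fixes both $w_n$ and $u_n$. Expanding the squares about $w_n$, we therefore get

$$\begin{aligned}
V_{n+1}-V_n&=\|u_{n+1}-w_n\|^2-\|u_n-w_n\|^2+2\langle u_{n+1}-u_n,\,w_n-\bar u\rangle\\
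&\le\|u_n-t_n\eta_n-w_n\|^2-\|u_n-w_n\|^2+2t_nd_n\|\eta_n\|\\
&\le-2t_n\langle\eta_n,u_n-w_n\rangle+t_n(t_n+d_n)\bigl(1+\|\eta_n\|^2\bigr),
\end{aligned}$$

where the last line uses $2x\le1+x^2$.

We condition the two terms on $\mathscr F_n$. By $(T_6)$, by (1.1) with $v=u_n$, and by $(T_1)$,

$$\begin{aligned}
\mathbb E[\langle\eta_n,u_n-w_n\rangle\mid\mathscr F_n]&=\langle u_n^*,u_n-w_n\rangle\ge\langle u_n^*-w_n^*,u_n-w_n\rangle\\
&\ge c_n\bigl(\sqrt{V_n}-d_n\bigr)^2\ge c_nV_n-\bar c\,d_n(1+V_n).
\end{aligned}$$

The second line uses the triangle inequality and again $2x\le 1+x^2$. By $(T_6)$, $(T_2)$, and the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$\mathbb E[1+\|\eta_n\|^2\mid\mathscr F_n]\le1+\sigma^2+\bigl(\kappa\sqrt{V_n}+\kappa\|\bar u\|+\ell\bigr)^2\le K(1+V_n),$$

where $K:=1+\sigma^2+\kappa^2+(\kappa\|\bar u\|+\ell)^2$. Hence (2.1) holds with $L:=K+2\bar c$.

**Step 2.** Put $s_n:=\mathbb EV_n$ and fix $\varepsilon\in(0,1)$. By $(T_5)$, there is $N$ such that $L(t_n+d_n)\le\varepsilon c_n$ and $t_nc_n\le\bar c^{\,2}t_n/c_n\le1$ for all $n\ge N$. For these $n$, taking expectations in (2.1) gives

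$$s_{n+1}-\varepsilon\le(1-2t_nc_n)s_n+\varepsilon t_nc_n(1+s_n)-\varepsilon\le(1-t_nc_n)(s_n-\varepsilon).$$

Since $0\le 1-t_nc_n\le e^{-t_nc_n}$, iteration yields

$$s_{n+1}\le\varepsilon+s_N\exp\Bigl(-\sum_{k=N}^nt_kc_k\Bigr),\qquad n\ge N.$$

The sum diverges, so $\limsup_n s_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $s_n\to0$. □

**Remark 2.1** (On the Hypotheses of Theorem 2.1). Step 1 uses only the bound $\bar c<\infty$ from $(T_5)$, and the convexity of the values of $F_n$ is never used. The uniform bound $\sup_n s_n<\infty$, which [1] establishes before proving convergence, is here a consequence of convergence.

**Remark 2.2** (Sharpness of the Discretization Condition). The condition $d_n/c_n\to0$ cannot be weakened to $\sup_n d_n/c_n<\infty$. Take $H=H_n=C_n=\mathbb C$, regarded as a real Hilbert space, with $\xi_n=0$, $t_n=n^{-2/3}$, and $c_n=n^{-1/3}$. Define $z_1:=1$, $z_{n+1}:=e^{-it_n}z_n$, and

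$$w_n:=\frac{e^{-it_n}-1+it_n+t_nc_n}{t_n(c_n+i)}\,z_n,\qquad F_n(z):=\{(c_n+i)(z-w_n)\}.$$

Then $|w_n|\le c_n+t_n/2$, so $\bar u=0$ and $d_n/c_n\le3/2$. All hypotheses other than $d_n/c_n\to0$ hold. However, $z_n-t_n(c_n+i)(z_n-w_n)=z_{n+1}$. The iterates starting from $u_1=1$ are thus $u_n=z_n$, and they stay on the unit circle.

## 3. ALMOST SURE CONVERGENCE VIA A SUPERMARTINGALE

When the coefficients $t_n(t_n+d_n)$ are summable, (2.1) becomes a supermartingale inequality after multiplication by a convergent product. This is the normalization of Robbins and Siegmund [9]. The almost sure assertion below is [1, Theorem 3.1]. The mean-square assertion is obtained in [1, Remark 3.1] under the additional conditions $t_n/c_n\to0$ and $d_n/c_n\to0$, which we do not need.

**Theorem 3.1** (Almost Sure and Mean-Square Convergence). *Suppose that $(T_1)$–$(T_4)$ and $(T_6)$ hold, and that*

$$\sup_nc_n<\infty,\qquad\sum_nt_nc_n=\infty,\qquad\sum_nt_n^2<\infty,\qquad\sum_nt_nd_n<\infty.$$

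*Then $u_n\to\bar u$ almost surely and in mean square.*

*Proof.* By Remark 2.1, inequality (2.1) holds. The numbers $b_n:=Lt_n(t_n+d_n)$ are summable, so the products $\pi_n:=\prod_{k\ge n}(1+b_k)$ are finite and decrease to $1$. For $Y_n:=\pi_n(1+V_n)$, inequality (2.1) gives

$$\mathbb E[Y_{n+1}\mid\mathscr F_n]\le\pi_{n+1}\bigl((1+b_n)(1+V_n)-2t_nc_nV_n\bigr)\le Y_n-2t_nc_nV_n. \tag{3.1}$$

Thus $\{Y_n\}$ is a non-negative supermartingale. Its expectations converge by monotonicity, and it converges a.s. by Fact A.3. Since $\pi_n\to1$, the sequence $s_n=\mathbb EV_n$ has a limit $s$, and $V_n$ has an almost sure limit $V$.

Taking expectations in (3.1) and summing gives $2\sum_nt_nc_ns_n\le\mathbb EY_1<\infty$. As $\sum_nt_nc_n=\infty$, this forces $s=0$. Fatou's lemma then gives $\mathbb EV\le s=0$, so $V=0$ a.s. □

## 4. CONCLUDING REMARKS

Theorems 2.1 and 3.1 of [1] both follow from the single inequality (2.1). That inequality is the classical estimate for a fixed constraint set, transferred from $w_n$ to $\bar u$ one increment at a time. As in [1], these theorems identify the limit of the iterates with $\lim w_n$. Consistency conditions under which this point solves a limiting variational inequality are given separately in [1, Remark 2.1]. The rate estimates of [1], and its results under conditions on the increments $w_{n+1}-w_n$, are separate statements and are not treated here.

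## APPENDIX A. AUXILIARY FACTS

Fact A.2 serves only to define the iteration, as it does in [1]. Fact A.3 is used only in Section 3.

**Fact A.1** (Non-Expansivity [10, Chapter 4]). *If $C\subset H$ is non-empty, closed, and convex, then $\|P_Cx-P_Cy\|\le\|x-y\|$ for all $x,y\in H$.*

**Fact A.2** (Measurable Selection [11, Theorem 8.1.3]). *Let $(X,\Sigma)$ be a measurable space, and let $G:X\rightrightarrows H$ have non-empty closed values. Suppose that $G$ is measurable, meaning that $\{x:G(x)\cap O\ne\emptyset\}\in\Sigma$ for every open $O\subset H$. Then there is a measurable $g:X\to H$ with $g(x)\in G(x)$ for all $x$.*

**Fact A.3** (Supermartingale Convergence [12, Chapter 11]). *A non-negative supermartingale converges almost surely to a finite limit.*
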